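# A Counting Proof of the Quadratic Bound for Centroid Clustering Methods

Claude

*Autonomous unpublished manuscript*

**Abstract:** A centroid clustering method starts from $n$ points in $k$-dimensional real space and repeatedly replaces a closest pair by one new point. Suppose that a dissimilarity, or a new point, can be computed in $O(k)$ time. Day and Edelsbrunner (1984) show by packing convex bodies that $O(n^2)$ time and $O(n)$ space suffice when $k$ is fixed and dissimilarity is measured by a norm. We prove that these resources suffice without using geometry. Following a plan due to Chan, we limit the number of times a point may be chosen as a neighbor and treat the exhausted points recursively. One count and one recurrence give $O(kn^2)$ worst-case time and $O(kn)$ space, for every $k$ and every symmetric dissimilarity computable in $O(k)$ time.

The same argument gives $O(n^2)$ time and space for the combinatorial methods of Lance and Williams. These bounds are known; our contribution is a short, self-contained proof.

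**Keywords:** Algorithm complexity; Centroid clustering method; Closest pair; Counting argument; SAHN clustering method.

## 1. Introduction

The sequential, agglomerative, hierarchical, nonoverlapping (SAHN) clustering methods (Sneath and Sokal 1973) share one outline. Each of $n$ objects begins as a cluster. While two or more clusters remain, a least dissimilar pair $(i,j)$ is replaced by a new cluster $h$, ties being broken in any way. In a *centroid* method the clusters are represented by points of $R^k$, from which dissimilarities are computed on demand. In a *combinatorial* method the dissimilarities are kept in a symmetric matrix, and those involving $h$ are given by the formula of Lance and Williams (1967),

$$d(h,x)=\alpha_i d(i,x)+\alpha_j d(j,x)+\beta d(i,j)+\gamma\,|d(i,x)-d(j,x)|. \qquad (1)$$

In both cases the expensive part is finding the closest pair. We measure worst-case costs, charging one unit to store or operate on a real number or an index.

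Anderberg (1973) keeps a pointer from each cluster to a nearest neighbor. When a cluster disappears, every cluster that pointed to it must search again, so the algorithm is slow if many pointers share a target. Day and Edelsbrunner (1984) show that this cannot happen for distinct points in a normed space of fixed dimension. They project the points having a common nearest neighbor onto a sphere, convert the result into a packing, and invoke the bound $3^k-1$ on the number of nonoverlapping translates that can touch a convex body (Hadwiger 1957). This yields their main result: *for fixed $k$ and any norm, centroid clustering can be carried out in $O(n^2)$ time and $O(n)$ space*, provided that each dissimilarity and each new point costs $O(k)$ time. For combinatorial methods they give two other algorithms, a general one requiring $O(n^2\log n)$ time and one requiring $O(n^2)$ time under a reducibility hypothesis.

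Later work treats clustering as the maintenance of a closest pair under insertions and deletions. Bespamyatnikh (1998) obtains logarithmic update time for Minkowski metrics in fixed dimension, using considerably more geometry. For arbitrary dissimilarities, Eppstein (2000) obtains $O(n)$ update time with quadratic space, or $O(n\log^2 n)$ amortized update time with linear space. Chan (2020) obtains $O(n)$ amortized update time with linear space, which implies the bounds of our sections 2 and 3.

Our proof imposes a bound on the number of pointers sharing a target, instead of deriving one from geometry. The underlying plan is Chan's (2019, sections 2, 4 and 5): set aside the few overloaded elements, put newly inserted elements with them, treat that set recursively, and rebuild from time to time. We have not had access to the full text of Chan (2020), which may well limit pointers in the same way, and we claim no priority for the device. The simplification we offer is to use induction on the *number of updates* and to restart on a fixed schedule. One count then bounds both the size and the workload of the subproblem. The amortization and the separate recurrences for preprocessing, insertion and deletion in Chan (2019) become unnecessary.

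Sections 2 and 3 contain the whole proof, and rely on no cited result. The algorithm they analyze is a modification of Anderberg's. Since Day and Edelsbrunner obtain their bound for the unmodified algorithm, section 4 adds a condensed form of their argument, for distinct input points, and compares the two approaches.

## 2. A Closest Pair Algorithm

Let $d$ be a symmetric real-valued function on pairs of objects. In this section an object is represented by an index, and an evaluation of $d$ counts as one step. A set $S$, initially empty, undergoes at most $N$ *updates*, each inserting a new object or deleting a present one. After every update we must report a closest pair of $S$, or report that $|S|<2$. Updates may depend on earlier reports.

We define an algorithm PAIR($N$) for $N=3\cdot4^r$, $r\geqslant0$. PAIR(3) inspects all pairs. For larger $N$ the algorithm appears in Table 1. It divides the updates into at most twelve *phases* of $N/12$ updates each, the last possibly incomplete.

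**TABLE 1. The Algorithm PAIR($N$), for $N\geqslant 12$**

```
for each phase do
begin
  0. Erase all pointers and give each member of S exactly 12 tokens.
     Start a fresh copy of PAIR(N/4), discarding the previous one.
  for each update of the phase do
  begin
    1. Apply the update. An inserted object has no tokens and no
       pointer. Deleting an object erases the pointers to it.
    2. For each x in S without a pointer, in turn, make a search:
       let P(x) be an object nearest to x among the other members
       of S that hold a token, and destroy one token of P(x).
       If there is no such object, give x the pointer P(x) = nil.
    3. Report the closest among the pairs (x,P(x)) with P(x) not nil
       and the pair, if any, in the latest report of the copy.
  end
end
```

NOTE: The copy works on the set $Z$ of members of $S$ that hold no token. This set is empty at step 0, and every later change in it is passed at once to the copy as an update.

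**Lemma 2.1** *In one phase, step 2 makes at most $2N$ searches, and the copy receives at most $N/4$ updates.*

*Proof.* At most $N$ objects are ever inserted, so at most $N$ searches are an object's first in the phase. An object searches again only when its target is deleted. There are at most $N/12$ deletions, and at most 12 pointers lead to any deleted object, since each cost it a token. Hence there are at most $N$ further searches.

These $2N$ searches can exhaust the tokens of at most $2N/12$ objects. Every other change in $Z$ is one of the at most $N/12$ updates of the phase. The total is at most $3N/12=N/4$. ●

**Lemma 2.2** *After step 2, if $x\in S$ and another member $y$ of $S$ holds a token, then $P(x)\in S-\{x\}$ and $d(x,P(x))\leqslant d(x,y)$.*

*Proof.* Tokens are issued only at step 0, so $y$ has been present and has held a token throughout the phase. It was therefore a candidate in the latest search by $x$. The object chosen in that search is still present, since otherwise $x$ would have searched again. ●

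**Theorem 2.3** *For any symmetric $d$, PAIR($N$) correctly processes any sequence of at most $N$ updates in $O(N^2)$ steps and $O(N)$ space.*

*Proof.* We use induction on $r$, the case $N=3$ being clear. By Lemma 2.1 the induction hypothesis applies to each copy. Let $(x,y)$ be a closest pair of $S$. If both members lie in $Z$, the copy reports a pair at least as close. Otherwise we may assume by symmetry that $y$ holds a token, and then $(x,P(x))$ is at least as close by Lemma 2.2. Step 3 compares only pairs of present objects, so its report is correct.

Store $S$ as an unordered list, with a pointer and a token count for each member. Apart from the work of the copy, each search, each execution of step 0, and the remaining work for each update take $O(N)$ steps by scanning this list. By Lemma 2.1 the total number of steps satisfies

$$T(N)\leqslant 12\,T(N/4)+cN^2$$

for a constant $c$, which we choose so that also $T(3)\leqslant c$. Induction gives $T(N)\leqslant4cN^2$, because $12\cdot4c(N/4)^2+cN^2=4cN^2$. Only one copy exists at a time at each depth of the recursion, so the space is $O(N+N/4+N/16+\cdots)=O(N)$. ●

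## 3. Centroid and Combinatorial SAHN Clustering Algorithms

We make three assumptions about a centroid method.

(C1) Each cluster is represented by a point of $R^k$, together with its cardinality if the method uses it.

(C2) The representative of a new cluster can be computed in $O(k)$ time.

(C3) The dissimilarity $d$ is symmetric and can be evaluated in $O(k)$ time.

These follow from the assumptions (A1)–(A4) and (G1)–(G3) of Day and Edelsbrunner. Of their geometric conditions we retain only the symmetry of $d$. The new point may lie anywhere, and points may coincide.

**Theorem 3.1** *Any centroid SAHN method satisfying (C1)–(C3) has a deterministic algorithm requiring $O(kn^2)$ time and $O(kn)$ space in the worst case. For fixed $k$ these bounds are $O(n^2)$ and $O(n)$.*

*Proof.* Let $N$ be the least number of the form $3\cdot4^r$ with $N\geqslant4n$; then $N<16n$. Insert the $n$ initial clusters into PAIR($N$). Then, $n-1$ times, take the reported pair $(i,j)$, compute the new cluster $h$, delete $i$ and $j$, and insert $h$. This makes $n+3(n-1)<N$ updates. By Theorem 2.3 every agglomerated pair is a closest pair, and the updates take $O(n^2)$ steps, each costing $O(k)$ time. The algorithm stores $2n-1$ points and $O(n)$ other items. ●

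The same proof gives a bound at least as good as each of the two that Day and Edelsbrunner obtain for stored matrices. It needs neither priority queues nor reducibility.

**Corollary 3.2** *Any combinatorial SAHN method whose coefficients in (1) are computable in constant time has an algorithm requiring $O(n^2)$ time and space.*

*Proof.* Proceed as in Theorem 3.1, keeping a matrix with a row and a column for each of the $2n-1$ clusters. Before inserting $h$, use (1) to fill in its dissimilarities to the remaining clusters in $O(n)$ time. Each evaluation of $d$ is then a table lookup. ●

## 4. Comparison with Packing in $k$ Dimensions

The results above do not depend on this section. A bound for Anderberg's unmodified algorithm does require geometry, and for it we have no new idea. The following proof condenses that of Day and Edelsbrunner. It uses a standard inequality for normalized vectors (see Füredi and Loeb 1994) and the classical volume proof of Hadwiger's bound.

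**Proposition 4.1** *Let $d(x,y)=\|x-y\|$ for a norm on $R^k$, and let the $n$ input points be distinct. At each iteration, at most $2(3^k-2)$ clusters outside the closest pair $(i,j)$ have $i$ or $j$ as a nearest neighbor.*

*Proof.* In a set of distinct points, let two points $u$ and $v$ have the same nearest neighbor, which we take as the origin. Suppose $\|u\|\leqslant\|v\|$, and write $u'=u/\|u\|$ and $v'=v/\|v\|$. Then

$$\|v\|\leqslant\|u-v\|\leqslant\|u\|\,\|u'-v'\|+\|v\|-\|u\|,$$

so $\|u'-v'\|\geqslant1$. The open balls of radius $1/2$ about the origin and about all such normalized points are therefore disjoint, and they lie in a ball of radius $3/2$. Comparing volumes shows that a point is a nearest neighbor of at most $3^k-1$ others.

Assume inductively that the current points, except perhaps the newest, are distinct. If all are distinct, the bound $2(3^k-2)$ follows because $i$ and $j$ are nearest neighbors of each other. Otherwise exactly one pair coincides, and it must be $(i,j)$. Treating it as one point gives the bound $3^k-1\leqslant2(3^k-2)$. In both cases the points other than $i$ and $j$ are distinct, which continues the induction. ●

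Under (C1)–(C3), Anderberg's algorithm spends $O(kn^2)$ time on initialization. In each iteration it spends $O(kn)$ time selecting $(i,j)$ and comparing $h$ with the other clusters, and $O(kn)$ time on each pointer that led to $i$ or $j$. Under the hypotheses of Proposition 4.1 it therefore requires $O(3^kkn^2)$ time and $O(kn)$ space.

Some provision for coincident input points is necessary in this approach. Suppose that all points coincide and that ties are resolved in favor of the oldest cluster. Every other cluster then points to the oldest, which takes part in the next agglomeration. With $m$ clusters present, $m-2$ pointers must be recomputed, and full searches take $\Omega(n^3)$ time in all.

The packing argument is thus also short once it is condensed, and it concerns a plainer algorithm. However, it needs a norm, a projection, a comparison of volumes and a treatment of coincident points. Its bound is exponential in $k$, and it says nothing about stored matrices. Lemma 2.1 replaces all of these ingredients by a count of tokens.

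## 5. Conclusion

The quadratic time bound for centroid clustering in linear space, for fixed $k$, depends only on the symmetry of the dissimilarity and on the cost of the basic operations. It follows from the observation that $2N$ searches can exhaust at most $N/6$ objects holding twelve tokens each. The same observation covers the combinatorial methods, so one algorithm attains the bounds for which Day and Edelsbrunner use three.

Two questions remain. The constants in Table 1 were chosen to shorten the proof, and we have not examined whether some other choice competes in practice with the algorithms of Eppstein (2000) or Müllner (2011). Also, we do not know whether the recursion can be removed: is there a rule, using $O(n)$ space and valid for every symmetric dissimilarity, that completes the clustering with only $O(n)$ scans of the current clusters?
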